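# Uniformly Accurate and Numerically Stable Inducing Points: A Sharp Worst-case Tradeoff via Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Gaussian processes solve linear systems in the kernel matrix of their inducing points. For standard stationary kernels, separating these points bounds the condition number independently of data size, and a similar guarantee has been conjectured for a wide class of non-stationary kernels. We determine what any selection method can guarantee in the worst case over kernels on $\mathbb R^d$ with mean-square smoothness $s$ and a summable decay envelope $\psi$. Error is the largest residual variance over the data, and no diagonal term is added to the matrix. With condition number at most $\kappa$, the optimal worst-case error is of order $G(\kappa)^{-s/(s+d)}$, where $G$ is the Green's function of a random walk with jump rates $\psi$, killed at rate $1/\kappa$. Size-independent stability at every accuracy can therefore be guaranteed exactly when this walk is recurrent. If $\psi$ has a finite second moment, the worst-case condition number needed for error $\varepsilon$ is $\Theta(\varepsilon^{-2-2/s})$ on the line and $\exp(\Theta(\varepsilon^{-1-2/s}))$ in the plane. In dimension three and above, for small $\varepsilon$, it grows linearly with data size.

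## 1 Introduction

Inducing point methods make Gaussian processes scalable by summarizing a dataset through function values at selected locations (Titsias, 2009). These locations must describe the process well, and their kernel matrix must be well-conditioned enough to factorize. When models are fitted automatically to growing datasets, one wants both properties to hold regardless of data size.

Terenin et al. (2024) obtain such a guarantee by choosing separated inducing points with a cover tree. Their bound on the largest eigenvalue needs only spatial decay of the kernel. Their bound on the smallest eigenvalue uses Fourier analysis, and they conjecture that a different argument extends it to a wide class of non-stationary kernels. They also propose an approximation which gains further stability from a diagonal term.

We ask how far a guarantee of this kind can go: if only the decay and smoothness of the kernel are restricted, and inducing points may be chosen by any method, which combinations of accuracy and stability can be promised? The answer depends on the dimension, in the same way as recurrence of a random walk.

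Earlier analyses fall into two groups. The interpolation literature gives size-independent eigenvalue bounds under assumptions on the Fourier transform (Wendland, 2004; Wenzel and Iske, 2024; Avesani et al., 2026), and Schaback (1995) shows that small interpolation errors force small eigenvalues. Rank-revealing factorizations (Gu and Eisenstat, 1996) and the stability analysis of the Nyström method by Bucci et al. (2025) need no such assumptions, but their bounds contain polynomial factors in the matrix size. We determine when spatial decay removes the dependence on size, and at what cost.

We obtain three results, all for uniform error and for the class of kernels with a given smoothness and decay envelope. We (i) give a Fourier-free stability criterion, and a selection algorithm satisfying it, which yield size-independent stability for every kernel in the class when the associated walk is recurrent. We (ii) prove a matching worst-case lower bound for every envelope, dimension and smoothness. It holds for arbitrary inducing points using a non-stationary kernel, and for inducing points chosen from the data using a stationary one. We (iii) find the exact order of growth of the optimal worst-case condition number with data size when $d\ge3$, and show that a diagonal term removes this growth.

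## 2 Sparse Gaussian Processes

Let $f\sim\mathrm{GP}(0,k)$ on $\mathbb R^d$. Write $k(x,x')=\langle\phi(x),\phi(x')\rangle$ for a feature map $\phi$ into a real Hilbert space. The data $\mathbf x$ and inducing points $\mathbf z$ are finite subsets of $\mathbb R^d$, of sizes $N$ and $M$.

### 2.1 Inducing Points

The variance which the inducing values leave unexplained at $x$ is the *residual variance*
$$r_{\mathbf z}(x)=\operatorname{dist}\big(\phi(x),\operatorname{span}\phi(\mathbf z)\big)^2 .$$
It equals $k(x,x)-\mathbf K_{x\mathbf z}\mathbf K_{\mathbf{zz}}^{-1}\mathbf K_{\mathbf zx}$ when $\mathbf K_{\mathbf{zz}}$ is invertible.

**Definition 1.** The *uniform error* is $\operatorname{err}_{\mathbf x}(\mathbf z)=\max_{x\in\mathbf x}r_{\mathbf z}(x)$.

In the approximation of Titsias (2009), the predictive variance at $x$ is at least $r_{\mathbf z}(x)$, whatever the variational mean and covariance. The exact posterior variance at a training input is at most the noise variance. A uniform error well above the noise level therefore forces incorrect error bars.

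Moreover, $r_{\mathbf z}(x)\le\min_{z\in\mathbf z}\|\phi(x)-\phi(z)\|^2$. Lower bounds on uniform error thus also constrain methods which, like the cover tree, place an inducing point near every data point.

### 2.2 Numerical Stability

We measure stability by $\operatorname{cond}(\mathbf K)=\lambda_{\max}(\mathbf K)/\lambda_{\min}(\mathbf K)$. This is taken to be $\infty$ for singular matrices and $1$ for the empty matrix. The classical lower eigenvalue estimate is the following.

**Result 2.** *Let $k$ be stationary and continuous, with a continuous and everywhere positive spectral density. For each $\delta>0$, the eigenvalue $\lambda_{\min}(\mathbf K_{\mathbf{zz}})$ is bounded away from zero over all $\mathbf z$ whose pairwise distances are at least $\delta$.*

*Proof.* Wendland (2004, Theorem 12.3). ∎

Terenin et al. (2024, Section 3.1) state this without the positivity hypothesis. The hypothesis holds for squared exponential and Matérn kernels, but the next example shows that it cannot simply be dropped.

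### 2.3 Instability on Separated Data

Fix a smooth, even function $b\ge0$ with $\|b\|_{L^2}=1$, supported in the open ball of radius $1/4$, and put $g=b*b$. Then $g$ is positive definite, $0\le g\le g(0)=1$, and $g$ is supported in the open ball of radius $1/2$.

**Example 3.** On $\mathbb R^3$, let
$$k(x,x')=g(x-x')-\frac16\sum_{j\in\mathbb Z^3,\ \|j\|=1}g(x-x'-j).$$
This kernel is stationary, smooth and compactly supported, with unit variance. It is strictly positive definite, since its spectral density is proportional to $\hat b(\xi)^2(3-\sum_l\cos\xi_l)$.

On $\mathbf x=\{1,\dots,\ell\}^3$ we have $\mathbf K_{\mathbf{xx}}=\mathbf I-\mathbf P$, where $\mathbf P$ is the transition matrix of simple random walk killed on leaving $\mathbf x$. The extreme eigenvalues are $1\pm\cos\frac{\pi}{\ell+1}$, so the condition number is of order $N^{2/3}$, although the points are separated.

One might try to repair this by discarding points. However, $(\mathbf K_{\mathbf{xx}}^{-1})_{ii}$ is the expected number of visits of the killed walk to its starting point. This is at most the value for the unkilled walk, which is $1.516\ldots$ (Watson, 1939). Its reciprocal is the residual variance at $x_i$ given all other points. Hence *every* proper subset $\mathbf z\subset\mathbf x$ has $\operatorname{err}_{\mathbf x}(\mathbf z)>0.65$.

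In one and two dimensions the expected number of visits is unbounded, and this argument fails. We now show that the same quantity governs the general problem.

## 3 The Optimal Tradeoff between Accuracy and Stability

### 3.1 Kernels and Their Random Walks

Fix $d\ge1$, $s>0$ and $B>0$, and write $s=s_0+\alpha$ with $s_0$ an integer and $\alpha\in(0,1]$. Fix a non-increasing $\psi:[0,\infty)\to[0,\infty)$ with
$$a:=\psi(1+\sqrt d)>0,\qquad a':=\sum_{j\in\mathbb Z^d}\psi(\|j\|)<\infty .$$
The first condition is a choice of the unit of length. The second holds for every envelope allowed by the spatial decay assumption of Terenin et al. (2024).

**Assumption 4 (Decay and smoothness).** We have $|k(x,x')|\le\psi(\|x-x'\|)$ for all $x,x'$, and $k$ has a feature map with $\|\phi\|_{C^s}\le B$. The latter means that all partial derivatives of $\phi$ of order at most $s_0$ are bounded by $B$, and those of order $s_0$ are $\alpha$-Hölder with constant $B$.

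Let $\mathcal K$ be the class of such kernels. Throughout, the constants $c,C>0$, and those implied by $\asymp$ and $\Theta$, depend only on $d,s,B,\psi$. We study
$$\varepsilon^*(\kappa)=\sup_{k\in\mathcal K}\ \sup_{\mathbf x}\ \inf\big\{\operatorname{err}_{\mathbf x}(\mathbf z):\mathbf z\subset\mathbb R^d,\ \operatorname{cond}(\mathbf K_{\mathbf{zz}})\le\kappa\big\}.$$
Neither the number of inducing points nor the cost of finding them is restricted.

**Definition 5.** For $T>0$, the *Green's function* of $\psi$ is
$$G(T)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{d\theta}{\sigma(\theta)+1/T},\qquad \sigma(\theta)=\sum_{j\in\mathbb Z^d}\psi(\|j\|)\big(1-\cos\langle j,\theta\rangle\big).$$

Consider the continuous-time walk on $\mathbb Z^d$ which jumps by $j$ at rate $\psi(\|j\|)$. Then $G(T)$ is the expected time it spends at its starting point before an independent exponential time of mean $T$. The walk is recurrent exactly when $G$ is unbounded.

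### 3.2 Numerical Stability via Leave-one-out Variances

Separation keeps each point away from the others in space. We instead keep each feature vector away from the span of the others.

**Definition 6.** For non-empty $\mathbf z$, the *leave-one-out variance* is $\operatorname{loo}(\mathbf z)=\min_{z\in\mathbf z}r_{\mathbf z\setminus\{z\}}(z)$.

Equivalently, $\operatorname{loo}(\mathbf z)$ is the largest $t$ for which
$$\mathbf v^T\mathbf K_{\mathbf{zz}}\mathbf v\ge t\|\mathbf v\|_\infty^2\quad\text{for all }\mathbf v. \tag{1}$$
By itself, this gives only $\lambda_{\min}\ge t/M$, because an eigenvector may be spread over all $M$ points. Spatial decay lets us localize such an eigenvector, at a cost measured by $G$.

**Proposition 7.** *If $k\in\mathcal K$ and $\operatorname{loo}(\mathbf z)\ge t>0$, then*
$$G\big(\operatorname{cond}(\mathbf K_{\mathbf{zz}})\big)\le Ct^{-1-d/s},\qquad \operatorname{cond}(\mathbf K_{\mathbf{zz}})\le CMt^{-1-d/(2s)} .$$

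*Proof.* Appendix B. ∎

When the walk is recurrent, the first inequality bounds the condition number independently of $M$. Neither stationarity nor a Fourier transform of $k$ is involved.

The proof uses the localization identity from the theory of Schrödinger operators (Cycon et al., 1987). The role of recurrence is familiar from the Mermin–Wagner theorem (Mermin and Wagner, 1966; Bonato et al., 1982). The closest argument we know is that of Ghosh and Lebowitz (2017), who localize the constant function to prove rigidity of stationary or periodic point processes in $d\le2$; see also Bufetov et al. (2018). We localize the lowest eigenvector of a matrix with no translation symmetry. For translates of certain radial functions, Golinskii et al. (2014) prove a qualitative equivalence between separation, (1), and stability.

### 3.3 Inducing Points via Insertion and Deletion

Small uniform error and large leave-one-out variance can always be achieved together. We use a local search for large determinants, in the tradition of Gu and Eisenstat (1996). Insertion and deletion of inducing points go back at least to Csató and Opper (2002).

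**Algorithm 1.** Given $k$, $\mathbf x$ and a tolerance $\varepsilon>0$, start from $\mathbf z=\emptyset$ and repeat the following.

1. If some $z\in\mathbf z$ has $r_{\mathbf z\setminus\{z\}}(z)<\varepsilon/4$, delete it.
2. Otherwise, if some $x\in\mathbf x$ has $r_{\mathbf z}(x)>\varepsilon$, insert it.
3. Otherwise, return $\mathbf z$.

**Proposition 8.** *Let $k\in\mathcal K$. In exact arithmetic, Algorithm 1 makes at most $N\log_2\max(1,2\psi(0)/\varepsilon)$ updates. Its output has $\operatorname{err}_{\mathbf x}(\mathbf z)\le\varepsilon$, and is either empty or has $\operatorname{loo}(\mathbf z)\ge\varepsilon/4$.*

*Proof.* Inserting $x$ multiplies $\det\mathbf K_{\mathbf{zz}}$ by $r_{\mathbf z}(x)$, and deleting $z$ divides it by $r_{\mathbf z\setminus\{z\}}(z)$. Each update therefore at least doubles $(2/\varepsilon)^{|\mathbf z|}\det\mathbf K_{\mathbf{zz}}$. This quantity starts at $1$, and is at most $\max(1,2\psi(0)/\varepsilon)^N$ by Hadamard's inequality. The remaining claims restate the stopping rule. ∎

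Deletion is needed even on the line. Take orthonormal $e_1,\dots,e_N$, set $e_0=0$, and let $\phi(x)=\sum_i g(x-i)(e_i-2e_{i-1})$. If $1,\dots,N$ are inserted in order, each has residual variance one at insertion. Yet $\sum_i2^{-i}\phi(i)=2^{-N}e_N$, so $\lambda_{\min}\le4^{1-N}$.

### 3.4 Matching Lower Bounds

Our main result is that no method improves on the worst-case error of Algorithm 1 by more than a constant factor.

**Theorem 9.** *There are $c,C>0$ such that the following hold for every $\kappa\ge1$, with $\varepsilon_\kappa=G(\kappa)^{-s/(s+d)}$.*

*(a) For every $k\in\mathcal K$ and every $\mathbf x$, Algorithm 1 with tolerance $C\varepsilon_\kappa$ returns $\mathbf z\subseteq\mathbf x$ with $\operatorname{cond}(\mathbf K_{\mathbf{zz}})\le\kappa$ and $\operatorname{err}_{\mathbf x}(\mathbf z)\le C\varepsilon_\kappa$.*

*(b) There are $k\in\mathcal K$ and $\mathbf x$ such that every $\mathbf z\subset\mathbb R^d$ with $\operatorname{cond}(\mathbf K_{\mathbf{zz}})\le\kappa$ has $\operatorname{err}_{\mathbf x}(\mathbf z)\ge c\varepsilon_\kappa$.*

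*(c) There are a stationary $k\in\mathcal K$ and a regular grid $\mathbf x$ such that every $\mathbf z\subseteq\mathbf x$ with $\operatorname{cond}(\mathbf K_{\mathbf{zz}})\le\kappa$ has $\operatorname{err}_{\mathbf x}(\mathbf z)\ge c\varepsilon_\kappa$.*

*In particular,*
$$\varepsilon^*(\kappa)\asymp G(\kappa)^{-s/(s+d)} .$$

*Proof.* By Propositions 7 and 8, a non-empty output at tolerance $\varepsilon$ has $G(\operatorname{cond}(\mathbf K_{\mathbf{zz}}))\le C'\varepsilon^{-1-d/s}$ for a constant $C'$. Choose $\varepsilon$ so that the right-hand side equals $G(\kappa)/2$. Since $G$ is increasing, (a) follows. Parts (b) and (c) are proved in Appendices C.1 and C.2. ∎

The kernels and datasets in (b) and (c) depend on $\kappa$. The kernel in (b) has finite rank, and its variance vanishes between clusters of data. Part (c) applies to pivoted Cholesky and to every other rule which selects a subset of the data.

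**Corollary 10.** *We have $\varepsilon^*(\kappa)\to0$ as $\kappa\to\infty$ if and only if the walk is recurrent. If $\sum_j\|j\|^2\psi(\|j\|)<\infty$, the rates are as follows.*

| Dimension | Order of $\varepsilon^*(\kappa)$ | Worst-case condition number needed for small error $\varepsilon$ |
|---|---|---|
| $d=1$ | $\kappa^{-s/(2s+2)}$ | $\Theta(\varepsilon^{-2-2/s})$ |
| $d=2$ | $(\log(1+\kappa))^{-s/(s+2)}$ | $\exp(\Theta(\varepsilon^{-1-2/s}))$ |
| $d\ge3$ | $1$ | unbounded in $N$ |

*Proof.* The first claim is immediate from Theorem 9. Under the moment condition, $\sigma(\theta)\asymp\|\theta\|^2$ on $[-\pi,\pi]^d$, with the lower bound supplied by nearest-neighbor jumps. For $T\ge1$, integration shows that $G(T)$ has order $\sqrt T$, $\log(1+T)$ and $1$ in the three cases. ∎

Thus every kernel satisfying Assumption 4 with exponential decay in the plane admits accurate inducing points with size-independent stability. The worst-case bound, however, is necessarily exponential in a power of $1/\varepsilon$.

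### 3.5 Dataset Size and Additional Stability

For $d\ge3$, we can also say how quickly stability is lost. Define
$$\kappa^*(\varepsilon,N)=\sup_{k\in\mathcal K}\ \sup_{|\mathbf x|\le N}\ \inf\big\{\operatorname{cond}(\mathbf K_{\mathbf{zz}}):\mathbf z\subset\mathbb R^d,\ \operatorname{err}_{\mathbf x}(\mathbf z)\le\varepsilon\big\}.$$

**Theorem 11.** *Let $d\ge3$. There are $\varepsilon_0,C_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $N\ge C_0\varepsilon^{-d/(2s)}$,*
$$\kappa^*(\varepsilon,N)\asymp N\varepsilon^{-1-d/(2s)} .$$

*Proof.* The upper bound follows from Propositions 7 and 8 with $M\le N$. The lower bound is proved in Appendix C.3. ∎

A diagonal term removes the factor $N$.

**Proposition 12.** *Let $d\ge1$, $k\in\mathcal K$ and $0<\varepsilon\le1$. For every $\mathbf x$ there are $\mathbf z\subseteq\mathbf x$ and $\lambda\asymp\varepsilon$ such that*
$$\max_{x\in\mathbf x}\big(k(x,x)-\mathbf K_{x\mathbf z}(\mathbf K_{\mathbf{zz}}+\lambda\mathbf I)^{-1}\mathbf K_{\mathbf zx}\big)\le\varepsilon,\qquad\operatorname{cond}(\mathbf K_{\mathbf{zz}}+\lambda\mathbf I)\le C\varepsilon^{-1-d/(2s)} .$$

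*Proof.* Appendix D. ∎

Terenin et al. (2024) already observe that a diagonal term gives size-independent stability. Theorem 11 shows that, in the worst case for $d\ge3$, no placement of inducing points can substitute for it.

For many stationary kernels there is a second remedy, which is to move the inducing points off the data.

**Proposition 13.** *Let $k\in\mathcal K$ be stationary, with spectral density positive on a set of infinite measure. For every $\delta>0$ there is a set $Z\subset\mathbb R^d$ which comes within $\delta$ of every point of $\mathbb R^d$, such that $\operatorname{cond}(\mathbf K_{\mathbf{zz}})$ is bounded over all finite $\mathbf z\subset Z$ by a constant depending on $k$ and $\delta$.*

*Proof.* Appendix D. ∎

This applies to Example 3, and explains why Theorem 9(c) concerns subsets of the data.

## 4 Conclusion

For kernels of given smoothness and spatial decay, the worst-case tradeoff between uniform error and conditioning is determined, up to constant factors in the error, by the Green's function of a random walk. A simple selection algorithm attains it. Size-independent stability extends to the whole class exactly when the walk is recurrent, which never happens above dimension two.

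Our lower bounds do not say that most data points are poorly approximated, or that commonly used kernels are hard. We have not determined the optimal rate for freely placed inducing points when the kernel is required to be stationary, or to have constant variance on all of $\mathbb R^d$.

## Appendix A. Green's Functions and Lattice Matrices

We begin with two standard facts, the first of which is Kolmogorov's interpolation formula.

**Lemma 14.** *Let $\mathbf K=(h(y-y'))_{y,y'\in m^{-1}\mathbb Z^d}$, where $h$ is real, even and summable. Suppose its symbol $F(\xi)=\sum_yh(y)e^{-i\langle\xi,y\rangle}$ is positive, and let $\operatorname{av}$ denote the average over $[-\pi m,\pi m]^d$.*

*(i) We have $\min\{\mathbf v^T\mathbf K\mathbf v:\mathbf v\in\ell^2,\ v_0=1\}=1/\operatorname{av}(1/F)$.*

*(ii) The extreme eigenvalues of the restrictions of $\mathbf K$ to growing cubes converge to $\min F$ and $\max F$.*

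*Proof.* We have $\mathbf v^T\mathbf K\mathbf v=\operatorname{av}(F|\hat v|^2)$ and $v_0=\operatorname{av}(\hat v)$. Cauchy–Schwarz gives (i), with equality when $\hat v\propto1/F$. The same formula confines the eigenvalues in (ii) to $[\min F,\max F]$. The Rayleigh quotient of a truncated plane wave of frequency $\xi$ tends to $F(\xi)$ by dominated convergence, which gives (ii). ∎

Tile $\mathbb R^d$ by the cubes $Q_q=q+[-\frac12,\frac12)^d$ for $q\in\mathbb Z^d$. The distance between a point of $Q_q$ and a point of $Q_{q'}$ differs from $\|q-q'\|$ by at most $\sqrt d$. We therefore introduce
$$\psi^+(u)=\psi\big(\max(u-\sqrt d,0)\big),\qquad\psi^-(u)=\psi(u+\sqrt d),$$
and define $\sigma^\pm$ and $G^\pm$ from them as in Definition 5.

**Lemma 15.** *The sum $\sum_j\psi^+(\|j\|)$ is finite, and $G^+(T)\asymp G(T)\asymp G^-(T)$ uniformly in $T$. Moreover, $G(T)\le G(uT)\le uG(T)$ for $u\ge1$.*

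*Proof.* The last claim holds pointwise for the integrands. Since $\sigma^-\le\sigma\le\sigma^+$, it remains to prove summability and $\sigma^+\le C\sigma^-$.

Put $\omega_j=1-\cos\langle j,\theta\rangle=\frac12|e^{i\langle j,\theta\rangle}-1|^2$, so that $\sqrt{\omega_j}$ is subadditive in $j$. For $\|j\|\ge5\sqrt d$, write $j=j'+j''$, where $j'$ and $j''$ round the coordinates of $j/2$ down and up. Both have norm at most $\|j\|-2\sqrt d$. Hence $\psi^+(\|j\|)$ is at most both $\psi^-(\|j'\|)$ and $\psi^-(\|j''\|)$, and
$$\psi^+(\|j\|)\,\omega_j\le2\psi^-(\|j'\|)\,\omega_{j'}+2\psi^-(\|j''\|)\,\omega_{j''} .$$
The maps $j\mapsto j'$ and $j\mapsto j''$ are at most $2^d$-to-one. This proves summability, and shows that these terms contribute at most $2^{d+2}\sigma^-$ to $\sigma^+$.

Each of the finitely many remaining $j$ is a sum of boundedly many unit steps. Since $\psi^-(1)=a>0$, it satisfies $\omega_j\le C\sigma^-$. ∎

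Applying Lemma 14(i) to the symbols $\sigma^\pm+1/T$ gives
$$\frac1{G^\pm(T)}=\min_{\chi\in\ell^2(\mathbb Z^d),\ \chi(0)=1}\ \frac12\sum_{q,q'}\psi^\pm(\|q-q'\|)\big(\chi(q)-\chi(q')\big)^2+\frac1T\sum_q\chi(q)^2. \tag{2}$$

## Appendix B. Upper Estimates

Let $\mathcal P$ be the space of polynomials of degree at most $s_0$ on $\mathbb R^d$, and let $D=\dim\mathcal P$.

**Lemma 16.** *There is a constant $C_1$ with the following property. Let $k\in\mathcal K$, and let at most $D+1$ points $y_i$ lie in a cube of side $1/m$. If $\|\mathbf v\|_\infty\le1$ and $\sum_iv_ip(y_i)=0$ for all $p\in\mathcal P$, then $\|\sum_iv_i\phi(y_i)\|^2\le C_1m^{-2s}$.*

*Proof.* Expand $\phi$ to order $s_0$ about the center of the cube. The Taylor polynomial cancels in the sum, and each remainder has norm at most $Cm^{-s}$. ∎

*Proof of Proposition 7.* Write $\mathbf K=\mathbf K_{\mathbf{zz}}$, and note that $t\le\psi(0)$.

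*Counting points.* Let $m$ be the smallest positive integer with $C_1m^{-2s}<t$, so that $m\le Ct^{-1/(2s)}$. Any $D+1$ points carry a vector $\mathbf v$ which annihilates $\mathcal P$ and has $\|\mathbf v\|_\infty=1$. By Lemma 16 and (1), no cube of side $1/m$ contains $D+1$ inducing points. Each $Q_q$ therefore contains at most
$$n:=Dm^d\le Ct^{-d/(2s)}$$
of them. Bounding the largest eigenvalue by the largest absolute row sum gives
$$\lambda_{\max}(\mathbf K)\le n\sum_j\psi^+(\|j\|)\le Cn. \tag{3}$$
By (1), $\lambda:=\lambda_{\min}(\mathbf K)\ge t/M$. This proves the second inequality.

*Localizing the lowest eigenvector.* Let $\mathbf K\mathbf v=\lambda\mathbf v$ with $\|\mathbf v\|_\infty=|v_{i_0}|=1$, and define $q_i$ by $z_i\in Q_{q_i}$. Take any $\chi\in\ell^2(\mathbb Z^d)$ with $\chi(0)=1$, and put $\chi_i=\chi(q_i-q_{i_0})$. The vector $(\chi_iv_i)_i$ has an entry of modulus one. Apply (1) to it, and use $2\chi_i\chi_j=\chi_i^2+\chi_j^2-(\chi_i-\chi_j)^2$ together with the eigenvalue equation:
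$$
\begin{aligned}
t&\le\sum_{i,j}K_{ij}v_iv_j\chi_i\chi_j
=\lambda\sum_iv_i^2\chi_i^2-\frac12\sum_{i,j}K_{ij}v_iv_j(\chi_i-\chi_j)^2\\
&\le\lambda n\sum_q\chi(q)^2+\frac{n^2}2\sum_{q,q'}\psi^+(\|q-q'\|)\big(\chi(q)-\chi(q')\big)^2 .
\end{aligned}
$$
Minimizing over $\chi$ and using (2) yields $t\le n^2/G^+(n/\lambda)$. By (3), $\operatorname{cond}(\mathbf K)\le Cn/\lambda$. Lemma 15 now gives
$$G(\operatorname{cond}(\mathbf K))\le CG^+(n/\lambda)\le Cn^2/t\le Ct^{-1-d/s}.\qquad∎$$

## Appendix C. Lower Estimates

We check smoothness using the following observation. If $m\ge1$ and $\phi$ is smooth, then
$$\sup_x\|\partial^\nu\phi(x)\|\le Cm^{|\nu|-s}\ \text{ for all }|\nu|\le s_0+1\quad\Longrightarrow\quad\|\phi\|_{C^s}\le C'. \tag{4}$$
Indeed, a derivative of order $s_0$ changes over a distance $u$ by at most a constant times $m^{-\alpha}\min(1,mu)\le u^\alpha$.

### C.1 Arbitrary Inducing Points

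The next lemma turns a lattice matrix into a kernel. Each lattice site becomes a cluster of $m^d$ data points, arranged so that accuracy requires the inducing points to span every cluster completely.

**Lemma 17.** *There is a constant $c_0>0$ with the following property. Let $m\ge2$ be an integer, let $J\subset\mathbb Z^d$ be finite and non-empty, and let $\mathbf A$ be a positive definite matrix indexed by $J$ with*
$$|A_{qq'}|\le\psi^-(\|q-q'\|)\ \ (q\ne q'),\qquad a\le A_{qq}\le a',\qquad(\mathbf A^{-1})_{qq}\le m^{2s+2d}.$$
*Then there are $k\in\mathcal K$ and a dataset $\mathbf x$ of size $m^d|J|$ such that every $\mathbf z\subset\mathbb R^d$ satisfies*
$$\operatorname{cond}(\mathbf K_{\mathbf{zz}})\ge\frac a{\lambda_{\min}(\mathbf A)}\qquad\text{or}\qquad\operatorname{err}_{\mathbf x}(\mathbf z)\ge c_0m^{-2s}.$$

*Proof.* Put $n=m^d$ and $h=m^{-s}$. Choose vectors $w_q$, $q\in J$, with Gram matrix $\mathbf A$. Choose orthonormal vectors $e_{qi}$, for $q\in J$ and $1\le i\le n$, orthogonal to all of them. Set
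$$u_{qi}=e_{qi}-\frac1n\sum_{j=1}^ne_{qj},\qquad V_q=\operatorname{span}\{w_q,u_{q1},\dots,u_{qn}\}.$$
The $u_{qi}$ span a space of dimension $n-1$, so $\dim V_q=n$.

Fix a smooth $\beta:\mathbb R^d\to[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. Divide the latter cube into $n$ equal subcubes with centers $p_i$. The function $\beta_i(y)=\beta(2m(y-p_i))$ is supported in the interior of the $i$th subcube. For a constant $\gamma\in(0,1]$, define
$$\phi(x)=\gamma\sum_{q\in J}\Big(\beta(x-q)\,w_q+h\sum_{i=1}^n\beta_i(x-q)\,u_{qi}\Big),\qquad\mathbf x=\{q+p_i:q\in J,\ 1\le i\le n\}.$$

Apply (4) to the terms in $w_q$ at scale $1$ and to the terms in $u_{qi}$ at scale $m$. This gives $\|\phi\|_{C^s}\le C\gamma$. For $x\in Q_q$ and $x'\in Q_{q'}$ with distinct $q,q'\in J$, we have $|k(x,x')|\le|A_{qq'}|\le\psi(\|x-x'\|)$. Within one cube, $|k(x,x')|\le\gamma^2(a'+1)$, which is at most $\psi(\sqrt d)$ for small $\gamma$. Thus $k\in\mathcal K$ for a sufficiently small constant $\gamma$.

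We may assume that the features of $\mathbf z$ are linearly independent, since otherwise the condition number is infinite. Every inducing point then lies in some $Q_q$ with $q\in J$, and its feature lies in $V_q$. Each cube therefore contains at most $n$ inducing points.

*Case I: every $Q_q$ with $q\in J$ contains $n$ inducing points.* Their features form a basis of $V_q$. Hence $w_q=\sum_iv^{(q)}_i\phi(z_i)$ for a vector $\mathbf v^{(q)}$ supported on the inducing points in $Q_q$, and
$$a\le\|w_q\|^2\le\lambda_{\max}(\mathbf K_{\mathbf{zz}})\,\|\mathbf v^{(q)}\|^2 .$$
Let $\mathbf y$ be a unit eigenvector of $\mathbf A$ for its smallest eigenvalue, and put $\mathbf v=\sum_qy_q\mathbf v^{(q)}$. Then $\mathbf v^T\mathbf K_{\mathbf{zz}}\mathbf v=\lambda_{\min}(\mathbf A)$. The supports of the $\mathbf v^{(q)}$ are disjoint, so $\|\mathbf v\|^2\ge a/\lambda_{\max}(\mathbf K_{\mathbf{zz}})$. The Rayleigh quotient of $\mathbf v$ gives the first alternative.

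*Case II: some $Q_q$ with $q\in J$ contains fewer than $n$ inducing points.* For any non-zero $\zeta$ orthogonal to $\phi(\mathbf z)$, we have
$$r_{\mathbf z}(x)\ge\frac{\langle\zeta,\phi(x)\rangle^2}{\|\zeta\|^2}.$$
Call an index $i$ *used* if $\beta_i(z-q)>0$ for some $z\in\mathbf z$. Each point uses at most one index, so some index is unused.

If two indices $i,i'$ are unused, take $\zeta=e_{qi}-e_{qi'}$. It is orthogonal to $\phi(\mathbf z)$, and $\langle\zeta,\phi(q+p_i)\rangle=\gamma h$. The error is at least $\gamma^2h^2/2$.

Otherwise exactly one index is unused, and we relabel it as $n$. Then $Q_q$ contains exactly $n-1$ inducing points, one for each used index. Their features are $\gamma(w_q+hb_iu_{qi})$ with $0<b_i\le1$, for $i<n$. Let $w_q^*$ be the vector in $\operatorname{span}\{w_{q'}:q'\in J\}$ with $\langle w_q^*,w_{q'}\rangle=\delta_{qq'}$, so that $\|w_q^*\|^2=(\mathbf A^{-1})_{qq}\le n^2/h^2$. Put
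$$S=\sum_{i<n}\frac1{b_i}\ge n-1,\qquad\zeta=w_q^*+\frac1h\Big(Se_{qn}-\sum_{i<n}\frac{e_{qi}}{b_i}\Big).$$
The coefficients of the $e_{qi}$ sum to zero, so $\langle\zeta,u_{qi}\rangle=\langle\zeta,e_{qi}\rangle$. It follows that $\zeta$ is orthogonal to the $n-1$ features above. It is also orthogonal to every $V_{q'}$ with $q'\ne q$. Finally,
$$\langle\zeta,\phi(q+p_n)\rangle=\gamma(1+S),\qquad\|\zeta\|^2\le\frac{n^2+2S^2}{h^2}\le\frac{3(1+S)^2}{h^2}.$$
The error is at least $\gamma^2h^2/3$. The lemma follows with $c_0=\gamma^2/3$. ∎

*Proof of Theorem 9(b).* Set $T=8\kappa/a$, and let $m$ be the smallest integer with $m\ge2$ and $m^{2s+2d}\ge G^-(T)$. By Lemma 15 and $G(\kappa)\ge G(1)>0$, we have $m^{2s+2d}\le CG(\kappa)$. Hence
$$m^{-2s}\ge c\,G(\kappa)^{-s/(s+d)}. \tag{5}$$

Let $\mathbf A$ be the restriction to a cube $J$ of the matrix on $\mathbb Z^d$ with symbol $\sigma^-+1/T$. Its off-diagonal entries are $-\psi^-(\|q-q'\|)$. Its diagonal entries equal $1/T+\sum_{j\ne0}\psi^-(\|j\|)$, which lies in $[a,a']$ because $1/T\le\psi(0)$.

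Restricting the minimum in (2) to functions supported on $J-q$ shows that $(\mathbf A^{-1})_{qq}\le G^-(T)\le m^{2s+2d}$. By Lemma 14(ii), $\lambda_{\min}(\mathbf A)\to1/T$ as $J$ grows, so $a/\lambda_{\min}(\mathbf A)>\kappa$ for large $J$. Lemma 17 and (5) give the claim. ∎

### C.2 Stationary Kernels

*Proof of Theorem 9(c).* Keep $T$ and $m$ from the preceding proof, and $b$ and $g$ from Section 2.3. Let $\mu$ be the signed measure on $\mathbb Z^d$ with Fourier transform $\sigma^-+1/T$. Its atoms have modulus at most $a'$, and $0\le\hat\mu\le2a'$. Let $\rho$ be the law of the difference of two independent uniform points of $\{0,\frac1m,\dots,\frac{m-1}m\}^d$, so that $0\le\hat\rho\le1$. With $g_m(y)=g(my)$, define
$$k(x,x')=\gamma^2\Big(g*\mu+m^{-2s}\,g_m*(\delta_0-\rho)\Big)(x-x').$$

*Membership in $\mathcal K$.* The two terms in parentheses have feature maps into $L^2(\mathbb R^d)$. These are obtained by applying the bounded Fourier multipliers $\hat\mu^{1/2}$ and $(1-\hat\rho)^{1/2}$ to $b(\cdot-x)$ and $m^{d/2-s}b(m(\cdot-x))$, respectively. Thus $k$ is a kernel, and (4) gives $\|\phi\|_{C^s}\le C\gamma$.

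In each convolution, the translated bumps have disjoint supports, so $|k|\le\gamma^2(a'+1)$. For $\|y\|>\sqrt d$, the second term vanishes at $y$. The first also vanishes unless $\|y-j\|<\frac12$ for some non-zero $j\in\mathbb Z^d$, in which case its modulus is at most $\psi^-(\|j\|)\le\psi(\|y\|)$. Hence $k\in\mathcal K$ for a small constant $\gamma$.

*The symbol.* On $m^{-1}\mathbb Z^d$, the kernel has symbol
$$F(\xi)=\gamma^2\Big(\big(\sigma^-(\xi)+1/T\big)\Gamma(\xi)+m^{-2s}\big(1-\hat\rho(\xi)\big)\Big),\qquad\Gamma(\xi)=\sum_{y\in m^{-1}\mathbb Z^d}g(y)\cos\langle\xi,y\rangle .$$
Positive definiteness of $g$ gives $\Gamma\ge0$. Since $g$ is non-negative, continuous, equal to one at the origin, and supported in the ball of radius $\frac12$,
$$\Gamma(\xi)\ge\tfrac12\Gamma(0)\ge cm^d\qquad\text{for }\|\xi\|\le1. \tag{6}$$

Next, $\hat\rho(\xi)=\prod_lH(\xi_l)^2$, where $H(u)=\frac{\sin(u/2)}{m\sin(u/(2m))}$. For $2\pi\le|u|\le\pi m$, we have $|H(u)|\le\pi/|u|\le\frac12$. For $|u|\le2\pi$, write $H(u)$ as the mean of $\cos(uy)$ over the $m$ points $y$ with spacing $1/m$ centered at zero. These lie in $[-\frac12,\frac12]$ and have variance at least $\frac1{16}$, so $0\le H(u)\le1-u^2/(8\pi^2)$. Therefore
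$$1-\hat\rho(\xi)\ge c\qquad\text{for }\xi\in[-\pi m,\pi m]^d\text{ with }\|\xi\|>1. \tag{7}$$

*Proper subsets are inaccurate.* By (6) and (7), $F>0$ and
$$\operatorname{av}(1/F)\le C\big(m^{-2d}G^-(T)+m^{2s}\big)\le Cm^{2s}.$$
By Lemma 14(i), every non-empty finite $\mathbf x\subset m^{-1}\mathbb Z^d$ has $\operatorname{loo}(\mathbf x)\ge cm^{-2s}$. Every proper subset of such an $\mathbf x$ has at least this error.

*The full set is unstable.* Let $\xi_0=(1,0,\dots,0)$. Then $\sigma^-(\xi_0)\ge2a(1-\cos1)\ge a/2$, while $F(0)=\gamma^2\Gamma(0)/T$. By (6),
$$F(\xi_0)/F(0)\ge aT/4=2\kappa.$$
By Lemma 14(ii), a large enough cube $\mathbf x$ in the grid has $\operatorname{cond}(\mathbf K_{\mathbf{xx}})>\kappa$. Any $\mathbf z\subseteq\mathbf x$ with condition number at most $\kappa$ is therefore a proper subset, and (5) completes the proof. ∎

### C.3 Dependence on Dataset Size

*Proof of the lower bound in Theorem 11.* Let $m$ be the largest integer with $c_0m^{-2s}>\varepsilon$. For small $\varepsilon_0$, we have $m\asymp\varepsilon^{-1/(2s)}$, and $m$ exceeds any prescribed constant. Put $\ell=\lfloor N^{1/d}/m\rfloor$. For large $C_0$ we have $\ell\ge2$, and so $2^{-d}N\le m^d\ell^d\le N$.

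Let $\boldsymbol\Delta$ be the Laplacian of the nearest-neighbor graph on $J=\{1,\dots,\ell\}^d$, and set
$$\mathbf A=a\boldsymbol\Delta+T^{-1}\mathbf I,\qquad T=\tfrac12\ell^dm^{2s+2d}.$$
For large $m$ we have $1/T\le\psi(0)$, so the entries of $\mathbf A$ satisfy the bounds of Lemma 17.

The eigenvalues of $\boldsymbol\Delta$ are $\sum_l4\sin^2(\pi p_l/(2\ell))\ge4\|p\|^2/\ell^2$, for $p\in\{0,\dots,\ell-1\}^d$. The corresponding orthonormal eigenvectors are products of cosines, with entries bounded by $(2/\ell)^{d/2}$, and the one for $p=0$ is constant. Since $d\ge3$,
$$(\mathbf A^{-1})_{qq}\le\frac T{\ell^d}+\Big(\frac2\ell\Big)^d\sum_{p\ne0}\frac{\ell^2}{4a\|p\|^2}\le\tfrac12m^{2s+2d}+C\le m^{2s+2d}$$
for large $m$. As $\lambda_{\min}(\mathbf A)=1/T$, Lemma 17 gives a kernel and a dataset of size at most $N$ for which error at most $\varepsilon$ forces
$$\operatorname{cond}(\mathbf K_{\mathbf{zz}})\ge aT\ge cNm^{2s+d}\ge cN\varepsilon^{-1-d/(2s)}.\qquad∎$$

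## Appendix D. Restoring Stability

*Proof of Proposition 12.* Let $m$ be the smallest positive integer with $C_1m^{-2s}\le\varepsilon/2$, and divide each $Q_q$ into cubes of side $1/m$. In each small cube containing data, regard the data points as evaluation functionals on $\mathcal P$. Among them, choose a basis of their span with maximal volume. Let $\mathbf z$ consist of the chosen points, of which there are at most $D$ per small cube.

By Cramer's rule, evaluation at any $x\in\mathbf x$ is a combination of the chosen functionals in its cube, with coefficients of modulus at most one. With $\lambda=\varepsilon/(2D)$, Lemma 16 gives
$$k(x,x)-\mathbf K_{x\mathbf z}(\mathbf K_{\mathbf{zz}}+\lambda\mathbf I)^{-1}\mathbf K_{\mathbf zx}=\min_{\mathbf v}\Big(\big\|\phi(x)-\textstyle\sum_iv_i\phi(z_i)\big\|^2+\lambda\|\mathbf v\|^2\Big)\le\varepsilon .$$
As in (3), $\lambda_{\max}(\mathbf K_{\mathbf{zz}})\le Cm^d$. The condition number is therefore at most $1+Cm^d/\lambda\le C\varepsilon^{-1-d/(2s)}$. ∎

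*Proof of Proposition 13.* We use the known construction of exponential bases from shifted lattices (Bezuglaya and Katsnelson, 1993; Kolountzakis, 2015). Write $k(x,x')=\int S(\xi)e^{2\pi i\langle\xi,x-x'\rangle}d\xi$. The density $S$ is continuous, because $k(\cdot,0)$ is integrable.

For $\eta>0$, put $m=\lceil\sqrt d/(\delta\eta)\rceil$. The volume $(m\eta)^d$ stays bounded as $\eta\to0$, while the open set $\{S>0\}$ has infinite measure. For small $\eta$, this set therefore contains $m^d$ closed cubes $\eta(j_l+[0,1]^d)$ with distinct $j_l\in\mathbb Z^d$. Let $S_0>0$ be the minimum of $S$ on them.

Consider the $m^d\times m^d$ matrix $\mathbf V=(e^{2\pi i\eta\langle j_l,y_p\rangle})_{l,p}$. Its determinant is a non-zero trigonometric polynomial in the points $y_p$, since different permutations contribute different frequencies. We can therefore make $\mathbf V$ invertible while keeping the $y_p$ within $\delta/2$ of the respective points of $(m\eta)^{-1}\{0,\dots,m-1\}^d$. The set
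$$Z=\{y_p+q/\eta:1\le p\le m^d,\ q\in\mathbb Z^d\}$$
then comes within $\delta$ of every point.

Let $\mathbf v=(v_{pq})$ be supported on a finite $\mathbf z\subset Z$. Define $\mathbf u(\theta)$ by $u_p(\theta)=\sum_qv_{pq}e^{2\pi i\langle\theta,y_p+q/\eta\rangle}$. Restricting the spectral integral to the chosen cubes and applying Parseval's identity gives
$$\mathbf v^T\mathbf K_{\mathbf{zz}}\mathbf v\ge S_0\int_{[0,\eta]^d}\|\mathbf V\mathbf u(\theta)\|^2d\theta\ge S_0\,\eta^d\,\|\mathbf V^{-1}\|^{-2}\|\mathbf v\|^2 .$$
This bounds the smallest eigenvalue uniformly in $\mathbf z$. The set $Z$ has boundedly many points in each unit cube, so the row-sum bound (3) controls the largest. ∎
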